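# A Necessary and Sufficient Condition for the Tracy–Widom Law of Sample Correlation Matrices of Dimension $n^{\kappa}$, $0<\kappa<1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R_n$ be the Pearson correlation matrix of an $n\times p$ data matrix with i.i.d. real entries of finite variance, where $p=p_n$ is regularly varying with index $\kappa\in(0,1)$. We prove that the largest eigenvalue of $R_n$, normalized as for a Wishart matrix, has the Tracy–Widom limit if and only if the largest absolute off-diagonal entry of $R_n$ is $o_P(\sqrt{p/n})$. We give an equivalent tail condition, whose critical exponent $(2+4\kappa)/(1+\kappa)$ lies between two and three. When all moments of lower order are finite and no entry has modulus close to $\sqrt{p/n}$, the Tracy–Widom law reappears once one eigenvalue is discarded for each pair of variables whose correlation exceeds that level in modulus. For power tails at the critical dimension we find the limit law explicitly. The results also hold for the smallest eigenvalue.

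*AMS subject classification.* 60B20, 60F05, 62H20.

*Keywords and phrases.* Sample correlation matrix, largest eigenvalue, largest entry, Tracy–Widom law, heavy tails.

## 1 Introduction

To test whether $p$ variables with unknown means and variances are independent, one may use either the largest entry or the largest eigenvalue of their sample correlation matrix $R_n$. The first statistic is studied in Jiang (2004b). For the second, Jiang (2004a) found the almost sure limit when $p$ is proportional to the sample size $n$, and conjectured Tracy–Widom fluctuations. That paper also proved the semi-circular law for $\sqrt n\ll p\ll n$ under a fourth moment condition.

For $p$ proportional to $n$ and subexponential tails, the conjecture was proved by Bao, Pan and Zhou (2012) and Pillai and Yin (2012). Chen and Lyu (2026) treat more general independent columns, again in the proportional regime and with all moments finite. For $p/n\to0$, Heiny (2022) gives first order limits of the extreme eigenvalues under a fourth moment condition.

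Normalizing the columns removes the effect of a single large observation, so fewer moments should be needed. In the proportional regime, Li, Lin, Liu, Xie and Zhao (2026) show that outlying eigenvalues come instead from *collisions*, in which several variables are large in the same observation; see also Lin, Pan, Zhao and Zhou (2026). Heavy-tailed transitions for $\operatorname{tr}R_n^2$ are studied by Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026).

Here we determine exactly when the Tracy–Widom law holds for $p$ growing like a power of $n$ smaller than one. The answer is given by the other test statistic, the largest entry.

Let $X=(x_{ij})$ be an $n\times p$ matrix of i.i.d. copies of a real non-degenerate random variable $\xi$ of finite variance. Shifting and scaling do not change correlations, so we take $E\xi=0$ and $E\xi^2=1$. Denote the columns by $x_j$, and let $e=(1,\dots,1)^T$ and $\Pi=I-ee^T/n$. Then
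$$R_n=(\rho_{jk})=Y^TY,\qquad Y=(y_1,\dots,y_p),\qquad y_j=\Pi x_j/\|\Pi x_j\|. \tag{1.1}$$
If $\Pi x_j=0$, we let $y_j$ be an independent uniform unit vector orthogonal to $e$. We always assume
$$\frac{\log p}{\log n}\to\kappa\in(0,1),\qquad\text{and we put}\qquad \alpha=\frac{2+4\kappa}{1+\kappa}\in(2,3). \tag{1.2}$$
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $R_n$, and set
$$\theta_{jk}=\sqrt{n/p}\,|\rho_{jk}|\quad(j\ne k),\qquad T_k=n^{1/2}p^{1/6}\Big(\lambda_k-\big(1+\sqrt{p/n}\big)^2\Big). \tag{1.3}$$
Put $T_k=-\infty$ for $k>p$. Let $F^{(k)}$ be the limiting joint distribution function of the $k$ largest normalized GOE eigenvalues. Thus $F_1:=F^{(1)}$ is the Tracy–Widom law.

**Theorem 1.1.** *Suppose $p_n$ is regularly varying with index $\kappa\in(0,1)$. Let $\xi_n,\xi_n'$ be independent copies of $\min(|\xi|,\sqrt n)$. The following are equivalent.*

*(i) $T_1$ converges in distribution to $F_1$.*

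*(ii) $\sqrt{n/p}\,(\lambda_1-1)\to2$ in probability.*

*(iii) $\max_{j<k}\theta_{jk}\to0$ in probability.*

*(iv) $np^2\,P(\xi_n\xi_n'>\sqrt{np})\to0$.*

Condition (iv) holds if $\xi$ has a finite moment of some order greater than $\alpha$. It fails if a moment of some order less than $\alpha$ is infinite. For example, the critical order is $8/3$ when $p\sim\sqrt n$. For Wigner matrices and proportional covariance matrices the corresponding criterion is $x^4P(|\xi|>x)\to0$ (Lee and Yin, 2014; Ding and Yang, 2018).

The sufficiency in Theorem 1.1 comes from the next result, which also describes the edge of the spectrum when large entries are present.

**Theorem 1.2.** *Suppose (1.2) holds and $E|\xi|^\gamma<\infty$ for all $0<\gamma<\alpha$. Fix $t\ge1$, $0<\delta<1/2$ and a Borel set $\mathcal B$ with $(t-\delta,t+\delta)\subset\mathcal B\subset(\delta,\infty)$. Let $\mathcal A_n$ be the event that no $\theta_{jk}$ lies in $\mathcal B$, and let $\nu=\#\{j<k:\theta_{jk}>t\}$.*

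*(i) If $t>1$, then*
$$P\Big(\mathcal A_n,\ \#\{k:\lambda_k>1+(t+1/t)\sqrt{p/n}\}\ne\nu\Big)\to0 .$$

*(ii) If $t=1$, then for fixed $k$ and $\tau_1,\dots,\tau_k\in\mathbb R$,*
$$P\big(\mathcal A_n,\ T_{\nu+1}\le\tau_1,\dots,T_{\nu+k}\le\tau_k\big)-F^{(k)}(\tau_1,\dots,\tau_k)\,P(\mathcal A_n)\to0 .$$

For power tails the quantities involved can be computed.

**Corollary 1.1.** *Suppose (1.2) holds and $P(|\xi|>x)\sim bx^{-a}$, where $b>0$ and $2<a<3$. Put*
$$\mu_n=\tfrac14\,ab^2\,np^2(np)^{-a/2}\log(n/p).$$

*(i) If $p_n$ is regularly varying, then $T_1$ has the limit law $F_1$ if and only if $\mu_n\to0$.*

*(ii) If $\mu_n\to\mu\in(0,\infty)$, then for all $\tau\in\mathbb R$ and $t>1$,*
$$P(T_1\le\tau)\to e^{-\mu}F_1(\tau),\qquad P\big(\sqrt{n/p}\,(\lambda_1-1)\le t+1/t\big)\to\exp(-\mu t^{-a}).$$

In case (ii), the largest eigenvalue test with nominal level $\beta$ therefore has limiting size $1-(1-\beta)e^{-\mu}$. The deformed Fréchet law in the second limit was found for Wigner matrices with tail index four by Diaconu (2023).

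**Remark 1.** All three results hold at the lower edge. One replaces $\lambda_k-1$ by $1-\lambda_{p+1-k}$, and $T_k$ by $n^{1/2}p^{1/6}\big((1-\sqrt{p/n})^2-\lambda_{p+1-k}\big)$. No symmetry or smoothness of $\xi$ is required. The boundary cases $\kappa=0$ and $\kappa=1$ are not covered.

We replace the columns by normal ones, one at a time, as in Pillai and Yin (2012). We compare smoothed eigenvalue counts, as in Erdős, Yau and Yin (2012). Such comparisons usually rest on an optimal local law. We avoid this by building the required bound on the resolvent into the test function. It then suffices to have a weak entrywise bound, which we prove by induction over scales in the manner of Knowles and Yin (2017). Each replacement costs $n^{o(1)}/p$ times the size of the test function. At the edge the Schur complements are almost real, and this makes that size polynomially small.

## 2 Proofs

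An event has *high probability* if its complement has probability $O(n^{-D})$ for every $D$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le n^\varepsilon V$ with high probability for every $\varepsilon>0$. Such a statement holds *on* an event if its failure within that event has probability $O(n^{-D})$ for every $D$. All statements are uniform in indices and spectral parameters. When an estimate for deterministic coefficients is applied conditionally, we apply it on the event, determined by the conditioning variables, that its hypotheses hold.

In all the lemmas we assume the hypotheses of Theorem 1.2, and each column may be a sample from either $\xi$ or $N(0,1)$. Put $\phi=\sqrt{p/(n-1)}$ and $\gamma_0=(2+\alpha)/2$. Fix $c\in(0,1/100)$ so small that, for large $n$,
$$20c\le\gamma_0-2,\qquad 1-2/\alpha\le1/3-2c,\qquad \phi\le p^{-3c}. \tag{2.1}$$
Since $np^2(np)^{-\alpha/2}=n^{o(1)}$, we can then fix $\gamma\in(\gamma_0,\alpha)$ such that, with $s=\gamma/2$,
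$$\Theta:=np^2(np)^{-s}\le p^{c/100}. \tag{2.2}$$
Write $\hat x_{ij}=1+\min(|x_{ij}|,\sqrt n)$.

**Lemma 2.1.** *Let $\zeta_i$ be independent with mean zero and variance at most one, and let $V_i\ge0$ be independent. Suppose there are at most $n^2$ of each. For deterministic $b_i$ and $B_{il}=B_{li}$,*
$$\sum b_i\zeta_i\prec\Big(\sum|b_i|^2(1+\zeta_i^2)\Big)^{1/2}, \tag{2.3}$$
$$\sum_{i\ne l}B_{il}\zeta_i\zeta_l\prec\Big(\sum_{i\ne l}|B_{il}|^2(1+\zeta_i^2)(1+\zeta_l^2)\Big)^{1/2}, \tag{2.4}$$
$$\sum V_i\prec\sum EV_i+\max V_i. \tag{2.5}$$

*Proof.* We may take the coefficients real. For martingale differences $d_i$ put $W=\sum\{d_i^2+E(d_i^2\mid\text{past})\}$. As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $E\exp(\lambda\sum d_i-\lambda^2W/2)\le1$. Hence
$$P\Big(\Big|\sum d_i\Big|>n^\varepsilon\sqrt v,\ W\le v\Big)\le2\exp(-n^{2\varepsilon}/2).$$
Use dyadic $v$ between $EW$ and $n^DEW$, and Markov's inequality beyond that range. This gives $\sum d_i\prec(W+EW)^{1/2}$. The choice $d_i=b_i\zeta_i$ proves (2.3). The choice $d_i=\zeta_i\sum_{l<i}B_{il}\zeta_l$, followed by (2.3), proves (2.4). For (2.5), note that $E\exp(\sum\min(V_i/v,1))\le e^2$ when $v\ge\sum EV_i$, and use dyadic $v$ again. □

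A sum of independent nonnegative variables with bounded $s$-th moments has an exponentially small lower tail. With (2.3), this shows that with high probability
$$\|x_j\|^2\ge\frac n2,\quad \bar x_j\prec\frac{\|x_j\|}{n},\quad \|\Pi x_j\|^2=\|x_j\|^2\big(1+O_\prec(n^{-1})\big),\quad |y_{ij}|\le\frac{C\hat x_{ij}}{\sqrt n}. \tag{2.6}$$
Here $\bar x_j$ is the mean of column $j$. Applying (2.3) and (2.5) to the products $x_{lj}x_{lk}$, we get for every $i$ and $j\ne k$
$$\rho_{jk}=\frac{x_{ij}x_{ik}}{\|x_j\|\,\|x_k\|}+O_\prec\Big(n^{-1/2}+n^{-1}\max_{l\ne i}\hat x_{lj}\hat x_{lk}\Big). \tag{2.7}$$

A *collision* consists of a row $i$ and two columns $j\ne k$ with $\hat x_{ij}\hat x_{ik}>p^{-c}\sqrt{np}$. For a set $J$ of columns, let $\mathcal R_J$ be the event that, within $J$, no column takes part in two collisions and no such product exceeds $p^{c/100}\sqrt{np}$. On $\mathcal R_J$ the set $J$ splits into *blocks*, namely the colliding pairs and the remaining single columns. We omit $J$ when it contains all the columns.

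**Lemma 2.2.**

*(i) With high probability, $\theta_{jk}>\delta$ implies that $j$ and $k$ collide. Moreover $P(\theta_{jk}>\delta)\prec\Theta p^{-2}$.*

*(ii) Given $x_j$, the probability that $j$ collides with a specified column is at most $\pi^*(x_j)$, where $E\pi^*(x_j)^2=o(p^{-3})$.*

*(iii) $P(\mathcal R_{J\setminus\{l\}}\setminus\mathcal R_J)=o(1/p)$. In particular, $P(\mathcal R)\to1$.*

*(iv) On $\mathcal R_J$ the number of collisions within $J$ is $O_\prec(p^{1/2})$.*

*Proof.* By (2.7), $\theta_{jk}>\delta$ forces $\max_i\hat x_{ij}\hat x_{ik}>n^{-\varepsilon}\sqrt{np}$ with high probability. Markov's inequality now gives (i).

For (ii), take $\pi^*(x_j)=Cp^{3c}(np)^{-s}\sum_i\hat x_{ij}^\gamma$. Since $E(\sum_i\hat x_{ij}^\gamma)^2\le Cn^{1+s}$, we have $E\pi^{*2}\le C\Theta p^{6c-2-s}$. Also $s\ge1+10c$.

Column $l$ can spoil $\mathcal R_J$ in three ways. It can belong to a triple in which one column collides with the other two. It can collide twice with the same column. Or it can produce too large a product. The three probabilities are at most
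$$Cp^2E\pi^{*2},\qquad Cp(\Theta p^{3c-2})^2,\qquad C\Theta p^{-1-\gamma c/100}.$$
Each is $o(1/p)$, which proves (iii).

The expected number of collisions is at most $p^{1/2}$. By independence, $k$ collisions occur in disjoint pairs of columns with probability at most $p^{k/2}/k!$. This gives (iv). □

**Proof of Theorem 1.1.** We use Theorem 1.2, which is proved independently below. Put $q_n(b)=P(\xi_n\xi_n'>b\sqrt{np})$.

(a) *If $np^2q_n(b)\to0$ for one $b>0$, then this holds for all $b>0$.* Let $n'=\lfloor\beta n\rfloor$ with $0<\beta<1$, and suppose $\xi_n\xi_n'>\varepsilon\sqrt{np_n}$. If both factors exceed $\sqrt{n'}$, then $\xi_{n'}\xi'_{n'}=n'$. Otherwise $\xi_{n'}\xi'_{n'}>\varepsilon\sqrt{n'p_n}$. Since $p_{n'}/p_n\to\beta^\kappa$, we obtain $q_n(\varepsilon)\le q_{n'}(b)$ for small $\beta$ and large $n$. Finally $np_n^2=O(n'p_{n'}^2)$.

(b) *If $P(\max\theta_{jk}>3)\to0$, then (iv) holds.* Exchangeability gives $Ey_jy_j^T=\Pi/(n-1)$, so $P(\theta_{12}>3\mid y_1)\le1/p$ by Chebyshev's inequality. Therefore $V=\#\{j<k:\theta_{jk}>3\}$ satisfies $EV^2\le(EV)^2+3EV$. Thus $P(V>0)\ge EV/(EV+3)$, and $p^2P(\theta_{12}>3)\to0$.

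Consider the event that the product of the first two entries of row $i$, each cut off at $\sqrt n$ in modulus, exceeds $20\sqrt{np}$ in modulus, and that the other rows satisfy the following conditions:

- none of them has such a product;
- their sums of squares in columns 1 and 2 are at most $2n$;
- their sums of $x_{l1}$, $x_{l2}$ and $x_{l1}x_{l2}$ are at most $\sqrt{np}$ in modulus.

These $n$ events are disjoint, and each has probability $(1-o(1))q_n(20)$. On the $i$-th event $|x_{i1}|,|x_{i2}|\ge20\sqrt p$, so $|x_1^T\Pi x_2|\ge|x_{i1}x_{i2}|/2$. Since $|x|/\sqrt{2n+x^2}\ge\min(|x|,\sqrt n)/\sqrt{3n}$, we get $\theta_{12}\ge20/6$. Hence $np^2q_n(20)\to0$, and (a) applies.

Clearly (i) implies (ii). By interlacing, $\lambda_1\ge1+\max|\rho_{jk}|$. So (b) shows that each of (ii) and (iii) implies (iv).

(c) Assume (iv). Then $P(|\xi|>(np)^{1/4})^2=o(1/(np^2))$, which gives $P(|\xi|>x)\le x^{-\alpha+o(1)}$. The hypotheses of Theorem 1.2 therefore hold. By (a), $\max_{i,j\ne k}\hat x_{ij}\hat x_{ik}=o_P(\sqrt{np})$. On $\mathcal R$ each pair has at most one collision, so (2.7) gives (iii). Theorem 1.2(ii), with $\delta=1/4$ and $\mathcal B=(3/4,\infty)$, now gives (i). □

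Five more lemmas are needed for Theorem 1.2. With probability tending to one, all entries are at most $\sqrt{np}$ in modulus. We condition on this event and standardize again. So from now on $|\xi|\le2\sqrt{np}$, and $\xi$ has mean zero, variance one and a uniformly bounded $\gamma$-th moment. Lemmas 2.1 and 2.2 remain valid. By (2.5) and (2.6), the vector $\bar x$ of column means satisfies $\|\bar x\|\prec1$.

**Lemma 2.3.** *Let $p/2\le M\le n$. Let $\zeta,\zeta'\in\mathbb R^M$ have $2M$ independent coordinates with mean zero, variance one and bounded $\gamma$-th moments. Suppose $1\le w_i\le CM/p$ and $\sum w_i\prec M$, and let $B$ be a deterministic complex symmetric matrix with*
$$|B_{il}|\prec\sqrt{w_iw_l},\qquad \sum_l|B_{il}|^2\prec w_iMp^{-2/7}.$$
*Put $\mathcal I=\{i:w_i\zeta_i^2>2Mp^{-c}\}$ and $W=M+\sum_{i\in\mathcal I}w_i\zeta_i^2$. Define $\mathcal I',W'$ from $\zeta'$ in the same way. Then*
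$$\zeta^TB\zeta-\operatorname{tr}B-\sum_{i\in\mathcal I}B_{ii}\zeta_i^2\prec\Big(p^{-c/2}+\max_{i\ne l\in\mathcal I}|B_{il}|\Big)W, \tag{2.8}$$
$$\zeta^TB\zeta'\prec\Big(p^{-c/2}+\max_{i\in\mathcal I,\,l\in\mathcal I'}|B_{il}|\Big)\sqrt{WW'}. \tag{2.9}$$

*Proof.* Let $K=p^{1/20}$, so that $K^{2-\gamma}\le p^{-c}$. Call $i$ small if $|\zeta_i|\le K$. No small index belongs to $\mathcal I$. Call the indices that are neither small nor in $\mathcal I$ intermediate. By (2.5), the sum of $w_i(1+\zeta_i^2)$ is $O_\prec(Mp^{-c})$ over the intermediate indices and $O_\prec(W)$ over all indices.

By (2.3), the small indices contribute $\operatorname{tr}B+O_\prec(Mp^{-c}+K^2\|B\|_F)$ to the diagonal sum. Here $K^2\|B\|_F\prec Mp^{-3/70}$. The intermediate indices contribute $O_\prec(Mp^{-c})$.

It remains to bound the sum under the square root in (2.4). The contributions are:

- $O_\prec(K^4\|B\|_F^2)$ from pairs of small indices;
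- $O_\prec(p^{-c}MW)$ from pairs containing an intermediate index;
- $O_\prec(K^2p^{-2/7}MW)$ from a small index paired with an index of $\mathcal I$;
- at most $CW^2\max_{i\ne l\in\mathcal I}|B_{il}|^2$ from pairs within $\mathcal I$.

This proves (2.8). For (2.9), apply (2.3) twice and split the sum in the same way. □

Now let $J$ omit a bounded number of columns, and restrict $X,Y,R_n$ and $\bar x$ to $J$. Let $r_i$ and $u_i$ be the $i$-th rows of $X$ and $Y/\phi$, written as column vectors. For $z=E+\mathrm i\eta$ put $\hat z=1+\phi z$ and
$$H=\frac{R_n-I}{\phi},\qquad G=(H-z)^{-1},\qquad m=\frac{\operatorname{tr}G}{p},\qquad A=\frac{YGY^T}{\phi^2},\qquad w_i=1+\max_{j\in J}\frac{\hat x_{ij}^2}{p}.$$
Thus $A_{il}=u_i^TGu_l$ and $Ae=0$. By (2.5) and (2.6), $\|u_i\|^2\prec w_i$ and $\sum w_i\prec n$. The identities $GR_n=\hat zG+\phi I$ and $GG^*=\operatorname{Im}G/\eta$ give, for bounded $z$,
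$$\frac{\operatorname{tr}A}{n-1}=\hat zm+\phi\frac{|J|}p,\qquad \frac{\|A\|_F}n\le C\frac{\|G\|_F+\sqrt p}p,\qquad \sum_l|A_{il}|^2\le\frac{Cn|A_{ii}|}{p\eta}. \tag{2.10}$$
For $T\subset J$, primes refer to $J\setminus T$, and $h$ is the submatrix of $H$ with rows in $J\setminus T$ and columns in $T$. Schur's formula reads
$$G_{TT}=(H_{TT}-z-h^TG'h)^{-1},\qquad (h^TG'h)_{jk}=y_j^TA'y_k. \tag{2.11}$$
Finally, the matrix $|G|=(GG^*)^{1/2}$ satisfies, for $\eta\le1$,
$$|G|\le C\Big(I+\sum_{k\ge0,\ 2^k\eta\le1}\operatorname{Im}G(E+\mathrm i2^k\eta)\Big). \tag{2.12}$$

Let $\mathcal E_J$ be the event that $\mathcal R_J$ holds and no $\theta_{jk}$ with $j,k\in J$ lies in $\mathcal B$. This event is inherited by subsets of $J$. Set
$$\eta_0=p^{-2/3-c},\qquad \Psi=(p\eta_0)^{-1},\qquad \sigma=p^{-c/8},\qquad \sigma_1=p^{-c/10}.$$
Let $m_0$ be the root of $1+(t+1/t+\mathrm i\eta)m_0+m_0^2=0$ with positive imaginary part.

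**Lemma 2.4.** *Let $|E-t-1/t|\le p^{-c}$ and $\eta_0\le\eta\le1$. On $\mathcal E_J$, for every block $T$ and all $i,j$,*
$$h^TG'h=m_0I+O_\prec(\sigma), \tag{2.13}$$
$$\operatorname{Im}G_{jj}\prec\sqrt\eta+\sigma,\qquad \operatorname{Im}A_{ii}\prec(\sqrt\eta+\sigma)w_i. \tag{2.14}$$

*Proof.* Put $\Lambda=p^{c/20}$. Suppose that for $\eta\in[\eta_*,1]$ and every $J$ omitting a bounded number of columns we have, on $\mathcal E_J$,
$$|G|_{jj}\prec\Lambda,\qquad u_i^T|G|u_i\prec\Lambda w_i. \tag{2.15}$$
This is trivial for $\eta_*=1/\Lambda$. We shall deduce (2.13) and (2.14) for $\eta\ge\eta_*$. Since $\eta\operatorname{Im}G$ increases with $\eta$, (2.12) then gives (2.15) for $\eta\ge\eta_*/\Lambda$. A bounded number of repetitions proves the lemma.

(a) *Deleting light rows.* Call an entry heavy if $\hat x_{ij}^2>p^{1-c}/\phi$. Call a row light if it has no heavy entry in $J$. A light row has $\phi w_i\le2p^{-c}$.

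Put $Q=X^T\Pi X$, $S=\operatorname{diag}(Q)/(n-1)$ and $\Gamma=S^{-1/2}GS^{-1/2}$. Then $S\ge I/4$ with high probability, and
$$\Gamma^{-1}=\frac{Q-\hat z\operatorname{diag}Q}{(n-1)\phi},\qquad A_{il}=\frac{(r_i-\bar x)^T\Gamma(r_l-\bar x)}p .$$
For a set $K$ of one or two rows, define $\Gamma^K$ by the first of these two formulas, with $Q$ replaced by the centered cross-product matrix of the other rows. It is independent of the rows in $K$. We have $\Gamma^K=S^{-1/2}(H-z-V)^{-1}S^{-1/2}$, where
$$V=\phi(U-\hat z\operatorname{diag}U),\qquad U=\sum_{i,l\in K}\Big(\delta_{il}+\frac1{n-|K|}\Big)u_iu_l^T .$$
If the rows in $K$ are light, (2.15) shows that $|G|^{1/2}V|G|^{1/2}$ has trace norm $O_\prec(\Lambda p^{-c})$. For real vectors write $\|a\|_*^2=a^TS^{-1/2}|G|S^{-1/2}a$. The Neumann series gives
$$a^T(\Gamma^K-\Gamma)b\prec\Lambda p^{-c}\|a\|_*\|b\|_*,\qquad \|\Gamma^K-\Gamma\|_{\rm trace}\prec\Lambda p^{-c}/\eta . \tag{2.16}$$
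Since $\|a\|_*\le2\eta^{-1/2}\|a\|$, it follows that $\Gamma^K_{jk}\prec\Lambda$ and $\sum_k|\Gamma^K_{jk}|^2\prec\Lambda/\eta$. Also $\|\bar x\|_*^2/p\prec\Psi\le p^{-2c}$. Hence
$$A_{il}=r_i^T\Gamma^Kr_l/p+O_\prec\big(\Lambda^2p^{-c}\sqrt{w_iw_l}\big),\qquad i,l\in K. \tag{2.17}$$

(b) *Rows with $w_i\le1+p^{-c}$.* The inequality of von Bahr and Esseen (1965) states that $E|\sum V_j|^s\le2\sum E|V_j|^s$ for independent centered real $V_j$. It gives $E|S_{jj}-1|\le Cp^{-c}$. By (2.5), $\sum_j|S_{jj}^{-1}-1|\prec p^{1-c}$, and so $\operatorname{tr}\Gamma^K/p=m+O_\prec(\Lambda p^{-c})$.

Apply Lemma 2.3 to $\Gamma^K/\Lambda$, with all weights equal to one. For the present rows the sets $\mathcal I,\mathcal I'$ are empty. Thus
$$A_{il}=\delta_{il}m+O_\prec(\Lambda^2p^{-c/2})\qquad\text{if } w_i,w_l\le1+p^{-c}. \tag{2.18}$$

(c) *Blocks.* Fix a set $T$ of one or two columns. Conditionally on the columns of $J\setminus T$, apply Lemma 2.3 to $A'/\Lambda$, the weights $w_i'$ and the columns $x_j$, $j\in T$. Its hypotheses follow from (2.10) and (2.15). Let $\mathcal I_j$ be the set $\mathcal I$ belonging to $x_j$.

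If $T$ is a block, then $\hat x_{ij}^2(w_i'-1)\le np^{-2c}$. So every $i\in\mathcal I_j$ has $x_{ij}^2\ge np^{-c}$ and $w_i'\le1+p^{-c}$, and (2.18) applies to $A'$ on these rows. If $T=\{j,k\}$, the upper bound on products in $\mathcal R_J$ shows that $\mathcal I_j$ and $\mathcal I_k$ are disjoint.

Next, (2.8) with $B=I$ gives $\|x_j\|^2=n+\sum_{i\in\mathcal I_j}x_{ij}^2+O_\prec(p^{-c/2}\|x_j\|^2)$. By (2.10) and interlacing, $\operatorname{tr}A'/n$ and $m'$ both equal $m+O_\prec(\Lambda p^{-c})$. Dividing (2.8) and (2.9) by the column norms, we get
$$h^TG'h=mI+O_\prec(\Lambda^2p^{-c/2}).$$
For a single-column block, (2.11) now gives $1+(z+m)G_{jj}\prec\Lambda^3p^{-c/2}$. Average over $j$, using Lemma 2.2(iv) for the paired columns. The result is
$$(m-m_0)(m-1/m_0)\prec\Lambda^3p^{-c/2}\le\sigma^2 .$$

If $t=1$ or $\eta=1$, then $-\operatorname{Im}(1/m_0)\ge C^{-1}|m_0-1/m_0|$. As $\operatorname{Im}m>0$, this implies $|m-m_0|\le C|m-1/m_0|$, and so $m-m_0\prec\sigma$. If $t>1$, the two roots stay a fixed distance apart. The same conclusion then follows by continuity from $\eta=1$, using a polynomially fine grid. This proves (2.13).

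Consequently $G_{TT}^{-1}=H_{TT}+m_0^{-1}I+O_\prec(\sigma)$. On $\mathcal E_J$ the eigenvalues of $H_{TT}$ avoid $(t-\delta/2,t+\delta/2)$. Also $-1/m_0=t+O(\sqrt\eta)$ has imaginary part at least $\eta$. So $(H_{TT}+m_0^{-1}I)^{-1}$ is bounded, and the first part of (2.14) follows.

(d) *The second part of (2.14).* Suppose first that row $i$ is light. The matrix $\operatorname{Im}G$ is positive definite, so (c) and (2.16) show that all entries of $\operatorname{Im}\Gamma^{\{i\}}$ are $O_\prec(\sqrt\eta+\sigma)$. The claim follows from (2.17), (2.4) and (2.5).

The expected number of heavy entries in a row is at most $C(\Theta/n)^{1/2}p^{2c}\le n^{-1/3}$. A row therefore has $k$ or more of them with probability at most $n^{-k/3}$. So we may argue by induction on their number.

Let $T$ be a block containing a heavy entry of row $i$, and write $u_i=(u_i',u_{iT})$. Then
$$Gu_i=(G'u_i',0)+G_{\cdot T}\,(u_{iT}-h^TG'u_i').$$
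Since $\operatorname{Im}A_{ii}=\eta\|Gu_i\|^2$, this gives
$$\operatorname{Im}A_{ii}\le C\operatorname{Im}A_{ii}'+C\max_{j\in T}\operatorname{Im}G_{jj}\,\big(\|u_i\|^2+\|h^TG'u_i'\|^2\big).$$
By the induction hypothesis and (2.12), $u_i'^T|G'|u_i'\prec w_i$. For a column $h_j$ of $h$, (2.4), (2.5) and the description of $\mathcal I_j$ in (c) give
$$\|h_j\|^2\prec\sum_l w_l'(1+x_{lj}^2)/\|x_j\|^2\prec1 .$$
Then $h_j^T|G'|h_j\prec1$ by (2.12) and (2.13). The Cauchy–Schwarz inequality gives $\|h^TG'u_i'\|^2\prec w_i$, which completes the induction. □

By (2.12) and (2.14), the bounds (2.15) and (2.16) now hold with $\Lambda=1$. We also record the following consequence of (2.1):
$$\Psi\le\sigma_1^2\,p^{1/s-1}\le\sigma\,p^{1/s-1}. \tag{2.19}$$
Put $A^\circ=A-\Pi\operatorname{tr}A/(n-1)$, so that $A^\circ_{ii}=A_{ii}-\operatorname{tr}A/n$.

**Lemma 2.5.** *Let $z$ be as in Lemma 2.4, and let $\Omega\subset\mathcal E_J$ be an event on which $\|G\|_F\le Cp\Psi$. Then*
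$$E\Big[1_\Omega\frac1n\sum_i\Big(|A^\circ_{ii}|^s+|\sigma^{-1}\operatorname{Im}A^\circ_{ii}|^s\Big)\Big]\prec p^{1-s}.$$

*Proof.* Put $F(q)=(1-1/n)q/(1+\phi q)$ and $\tilde m=\operatorname{tr}\Gamma/p$. By convexity, we may replace $A^\circ_{ii}$ by $A_{ii}-F(\tilde m)$. Since $A^\circ$ is bounded by a power of $n$, events of probability $O(n^{-D})$ for every $D$ may be discarded.

On $\Omega$ we have $A_{ii}-F(\tilde m)\prec w_i$, and its imaginary part is $O_\prec(\sigma w_i)$. If row $i$ is not light, then $w_i\le2(w_i-1)$. Moreover $E(w_i-1)^s\le Cp^{1-s}$. This settles the rows that are not light.

Now let row $i$ be light. Let $\bar x^{(i)}$ be the mean of the other rows, and put
$$\Gamma_0=\Gamma^{\{i\}},\qquad v=\sqrt{(1-1/n)/p}\,(r_i-\bar x^{(i)}),\qquad \Delta=\phi\hat z\operatorname{diag}(v_j^2).$$
Then $\Gamma^{-1}=\Gamma_0^{-1}-\Delta+\phi vv^T$. Hence $A_{ii}=F(q)$, where $q=v^T(\Gamma_0^{-1}-\Delta)^{-1}v$. The perturbation argument in part (a) above gives $q\prec w_i$. Therefore
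$$A_{ii}-F(\tilde m)=(q-\tilde m)\big(1+O_\prec(p^{-c})\big). \tag{2.20}$$

By (2.14) and (2.16), $\operatorname{tr}\Gamma_0/p=\tilde m+O_\prec(\Psi)$ and
$$(\Gamma_0)_{jk}\prec1,\qquad \operatorname{Im}(\Gamma_0)_{jj}\prec\sigma,\qquad \|\Gamma_0\|_F\prec p\Psi,\qquad \|\bar x^{(i)}\|\prec1 .$$
These four bounds concern only the other rows. We fix those rows, subject to the bounds, and take $L^s$ norms over $r_i$.

Since $\sum_j|\Delta_{jj}|\prec p^{-c}$ for a light row, the Neumann series gives
$$q-v^T\Gamma_0v\prec\sum_j v_j^2\min(\phi v_j^2,p^{-c})+\phi\sum_jv_j^2\Big|\sum_{k\ne j}(\Gamma_0)_{jk}v_k\Big|^2 .$$
The first sum has mean $O_\prec((\phi/p)^{s-1})=O_\prec((\Theta/p)^{1/2})$, which is $O_\prec(\Psi)$. By the von Bahr–Esseen inequality, its deviation from the mean has $L^s$ norm $O_\prec(p^{-c}p^{1/s-1})$. In the second sum, $v_j$ is independent of the inner sum. The squared $L^{2s}$ norm of the inner sum is $O_\prec(\sum_k|(\Gamma_0)_{jk}|^2/p)$. So the second sum has $L^s$ norm $O_\prec(\Psi^2)$.

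Finally, $v^T\Gamma_0v-\operatorname{tr}\Gamma_0/p$ differs from
$$D=p^{-1}\sum_j(x_{ij}^2-1)(\Gamma_0)_{jj}$$
by a term of $L^s$ norm $O_\prec(\|\Gamma_0\|_F/p+1/n)=O_\prec(\Psi)$. The $L^s$ norms of $D$ and $\operatorname{Im}D$ are $O_\prec(p^{1/s-1})$ and $O_\prec(\sigma p^{1/s-1})$. Now (2.19) and (2.20) give the lemma. □

For a real $n\times n$ matrix $B$, define
$$\mathcal D(B)=\frac1n\sum_i\Big\{|B_{ii}|^s+\Big(\frac1n\sum_lB_{il}^2\Big)^s\Big\}+\Big(\frac{\|B\|_F}n\Big)^s .$$

**Lemma 2.6.** *Let $B_1,\dots,B_k$ be a fixed number of deterministic real symmetric matrices with $B_ae=0$, $\operatorname{tr}B_a=0$ and $\|B_a\|\le n^C$. Put $Z(y)=(y^TB_ay)_{a\le k}$. Let $g:\mathbb R^k\to\mathbb R$ have derivatives up to order three bounded by one. If $y$ and $y^*$ are formed as in (1.1) from samples of $\xi$ and $N(0,1)$, then*
$$Eg(Z(y))-Eg(Z(y^*))\prec n^{1-s}\sum_a\mathcal D(B_a)+n^{-2}.$$

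*Proof.* Both vectors have second moment matrix $\Pi/(n-1)$, so $EZ=0$ for both. We may therefore subtract from $g$ its linear part at zero. Then $|\nabla g(Z)|\le C\min(1,|Z|)$.

Replace the coordinates of the underlying sample one at a time. At step $i$, let $x_0$ be the current vector with its $i$-th coordinate set to zero, and let $y_0=\Pi x_0/\|\Pi x_0\|$. With high probability $\|\Pi x_0\|^2\ge n/4$ and $(y_0)_i\prec1/n$. If the value $u\|\Pi x_0\|$ is inserted in position $i$, then $Z$ becomes
$$Z_u=Z_0+\frac{2u\beta+u^2\beta'}{1+2u(y_0)_i+(1-1/n)u^2}.$$
Here $\beta_a=(B_ay_0)_i-Z_{0,a}(y_0)_i$ and $\beta'_a=(B_a)_{ii}-(1-1/n)Z_{0,a}$.

Let $P_2$ be the second order Taylor polynomial of $u\mapsto g(Z_u)$ at zero. We claim that
$$|g(Z_u)-P_2(u)|\le C|u|^{\gamma}\big(|\beta|^2+|\beta|^{\gamma}+|\beta'|^s+|Z_0|^s\big). \tag{2.21}$$
The first three derivatives of $Z_u$, and $Z_u-Z_0$ itself, are bounded by $C(|\beta|+|\beta'|)$. The first derivative is also bounded by $C(|\beta|+|u||\beta'|)$. Put $L=|\beta|+|\beta'|^{1/2}$.

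If $L\le1$, the second and third derivatives of $g(Z_u)$ are at most $C(\min(1,|Z_0|)+|\beta|+|\beta'|)^2$. Then (2.21) follows from $\min(u^2,|u|^3)\le|u|^\gamma$. If $L>1$ and $|u|L\le1$, Taylor's theorem bounds the left side by $C(|u|L)^3$. If $L>1$ and $|u|L>1$, both $g(Z_u)-g(Z_0)$ and $P_2(u)-P_2(0)$ are $O(u^2L^2)$. In the last two cases the bound is at most $C(|u|L)^\gamma$. This proves (2.21).

The conditional expectation of $P_2$ is the same for the two distributions, and $E(|u|^\gamma\mid x_0)\le Cn^{-s}$. For each $B=B_a$ we have $Z_{0,a}(y_0)_i\prec\|B\|_F/n$ and
$$E|(Bx_0)_i|^\gamma\le C\Big(\sum_lB_{il}^2\Big)^s,\qquad E|x_0^TBx_0|^s\le C\Big(\|B\|_F^s+\sum_l|B_{ll}|^s\Big).$$
Thus the expectation of the bracket in (2.21), on the above high probability event and averaged over $i$, is $O_\prec(\sum_a\mathcal D(B_a))$. Summing over $i$ completes the proof. □

We now construct the test functions. If $t=1$, define $E_1,\dots,E_k$ by
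$$1+\phi E_a=\big(1+\sqrt{p/n}\big)^2+\tau_an^{-1/2}p^{-1/6}.$$
If $t>1$, let $k=1$ and $\phi E_1=(t+1/t)\sqrt{p/n}$.

Let $N(E)$ be the number of eigenvalues of $H$ above $E$. Let $\mathcal N(z)=\sum\arg(z-\lambda)$, summed over the eigenvalues $\lambda$ of $H$, with arguments in $(0,\pi)$. Put
$$S_1(E)=\frac{2\mathcal N(E+\mathrm i\eta_0)-\mathcal N(E+2\mathrm i\eta_0)}\pi,\qquad S_2(E)=\mathcal N(E-\eta_0+\mathrm i\eta_0)-\mathcal N(E+\eta_0+\mathrm i\eta_0).$$
The terms of order $\eta_0/(\lambda-E)$ cancel in $S_1$. Hence, at each of the four points $z$ involved,
$$|S_1(E)-N(E)|\le CS_2(E),\qquad S_2(E)\asymp\eta_0^2\|G(z)\|_F^2 . \tag{2.22}$$
Adding a column $l$ changes $\mathcal N$ by
$$\mathcal N(z)-\mathcal N'(z)=\arg d(z)\in(0,\pi),\qquad d(z)=-1/G_{ll}=z+y_l^TA'y_l . \tag{2.23}$$

Choose a smooth $\chi$ with values in $[0,1]$ that equals one near zero. Take its support in $[-1,1]$ so small that $\chi(S_2)\ne0$ forces $|S_1-N|\le1/4$. We use the functions
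$$\Phi=\prod_{a\le k}\chi(S_2(E_a))\,f_a(S_1(E_a)-\nu),$$
where the $f_a$ are smooth and bounded, with bounded derivatives. Write $\Phi_0$ for the choice $f_a\equiv1$.

Let $\mathcal C$ be the event $\{N(E_a)-\nu\le a-1\text{ for all }a\le k\}$ if $t=1$, and the event $\{N(E_1)=\nu\}$ if $t>1$. Choosing each $f_a$ constant within $1/4$ of every integer, we obtain a function $\Phi_1$ of the above form with $\Phi_1=\Phi_01_{\mathcal C}$.

**Lemma 2.7.** *If all columns are normal, then $E\Phi_0\to1$. Moreover, $E\Phi_1$ tends to $F^{(k)}(\tau_1,\dots,\tau_k)$ if $t=1$, and to one if $t>1$.*

*Proof.* Here $\nu=0$ with high probability, so we put $\nu=0$. Let $t=1$. We use two known facts about the eigenvalues $\ell_1\ge\ell_2\ge\cdots$ of $(W-I)/\phi$, where $(n-1)W$ is a standard real Wishart matrix with $n-1$ degrees of freedom and (1.2) holds.

- For every fixed $k$, the variables $p^{2/3}(\ell_a-2-\phi)$, $a\le k$, have joint limit $F^{(k)}$ (Feldheim and Sodin, 2010).
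- For $a\le p/2$, $\ell_a$ is within $O_\prec(a^{-1/3}p^{-2/3})$ of the corresponding Marčenko–Pastur quantile (Bloemendal et al., 2014, Theorem 2.10). That quantile lies at distance of order $(a/p)^{2/3}$ from $2+\phi$.

Both references give the analogous statements at the lower edge.

By the first fact, with probability tending to one no eigenvalue is within $p^{-2/3-c/2}$ of any of $E_1,\dots,E_k$. The first $p^{c/2}$ eigenvalues then contribute $O(p^{-c/2})$ to $S_2$. By the second fact the others contribute $O(p^{-2c})$. So the assertions hold for $W$.

The matrix $W$ is obtained by multiplying each $y_j$ by an independent factor $(1+\phi\epsilon_j)^{1/2}$, where $E\epsilon_j=0$ and $\epsilon_j\prec p^{-1/2}$. Remove these factors one at a time, and consider column $l$. Adding a column changes $S_2$ by at most $\pi$, so we may assume $S_2'(E_a)\le5$ for all $a$. Then $\|G'\|_F\le Cp\Psi$, and this bound persists if one more column is deleted.

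For a uniform unit vector, $y^TAy=\operatorname{tr}A/(n-1)+O_\prec(\|A\|_F/n)$. By (2.10) and (2.11),
$$-1/G'_{jj}=z+\hat zm'+\phi+O_\prec(\Psi).$$
Multiply by $G'_{jj}$ and average, using $\sum_j|G'_{jj}|/p\le C\sqrt p\,\Psi$. We obtain
$$1+(z+\phi)m'+\hat zm'^2\prec\sqrt p\,\Psi^2=p^{-1/6+2c}.$$
Since $z\to2$, it follows that $m'=-1+o(1)$. Hence $y_l^TA'y_l=-1+o(1)$, with imaginary part $O_\prec(\Psi)$.

With the factor present, $d=z-\epsilon_l+(1+\phi\epsilon_l)y_l^TA'y_l$. The first two derivatives of $\arg d$ with respect to $\epsilon_l$ are $O_\prec(\Psi)$. So removing the factor changes $E\Phi$ by $O_\prec(\Psi/p)$, and the total change tends to zero.

This proves the case $t=1$. It shows in particular that the largest eigenvalue of $H$ tends to $2$ in probability. For $t>1$ it follows that $N(E_1)=0$ and $S_2(E_1)\le Cp\eta_0^2\to0$ with probability tending to one. □

**Proof of Theorem 1.2.** Let $\Phi$ be $\Phi_0$ or $\Phi_1$. Consider the matrix whose first $l$ columns come from $\xi$ and whose other columns are normal. For this matrix put $a_l=E[\Phi1_{\mathcal E}]$ and $b_l=P(\mathcal E)$. We claim that there are numbers $\bar\pi_l\in[0,1]$ such that, uniformly in $l$,
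$$a_l=(1-\bar\pi_l)a_{l-1}+o(1/p),\qquad b_l=(1-\bar\pi_l)b_{l-1}+o(1/p). \tag{2.24}$$
In the rest of the proof, primes refer to the columns other than $l$.

(a) *The event $\mathcal E$.* If column $l$ is normal, then with high probability it has no collisions, and $\mathcal E$ coincides with $\mathcal E'$.

Suppose it comes from $\xi$. Let $\Pi_l$ be the conditional probability that $\mathcal E$ fails, given the other columns. Put $\pi_j=P(\theta_{jl}\in\mathcal B\mid\text{column }j)$ and $\bar\pi_l=\sum_{j\ne l}E\pi_j$. By Lemma 2.2(i)–(iii) and Bonferroni's inequality, $E[1_{\mathcal E'}|\Pi_l-\sum\pi_j|]=o(1/p)$. The $\pi_j$ are independent, and $\sum E\pi_j^2=o(p^{-2})$ by Lemma 2.2(ii). Thus
$$E\big[1_{\mathcal E'}|\Pi_l-\bar\pi_l|\big]=o(1/p),\qquad \bar\pi_l\prec\Theta/p . \tag{2.25}$$
This proves the second part of (2.24).

(b) *The increment of $\Phi$.* Let $z$ be one of the $4k$ points used in $\Phi$. On $\mathcal E$, put $\vartheta=|H_{jl}|$ if $\{j,l\}$ is a block, and $\vartheta=0$ if $\{l\}$ is a block. Then $\vartheta\prec p^{c/100}$ by (2.7). By (2.11) and (2.13),
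$$d(z)=\frac{t^2-\vartheta^2}t+O_\prec\big(\sigma(1+\vartheta^2)\big).$$
So on $\mathcal E$, with high probability, $|\operatorname{Re}d|\ge\delta/4$ and $|\operatorname{Im}d|\le\sigma_1$. Also $\nu-\nu'=1\{\operatorname{Re}d<0\}$.

Take a smooth $\chi_1$ that vanishes near zero and equals one outside $(-\delta/4,\delta/4)$. Take a smooth, compactly supported $\chi_2$ that equals one on $[-1,1]$. Define
$$\omega(d)=\chi_1(\operatorname{Re}d)\,\chi_2(\operatorname{Im}d/\sigma_1)\arctan(\operatorname{Im}d/\operatorname{Re}d).$$
On the event just described, $\arg d=\omega(d)+\pi(\nu-\nu')$. By (2.23), the increments of $S_1-\nu$ and of $S_2$ are therefore fixed linear combinations of the numbers $\omega(d(z))$.

As a function of $(\operatorname{Re}d,\ \operatorname{Im}d/\sigma_1)$, the function $\omega$ and its first three derivatives are $O(\sigma_1)$. Moreover
$$d=z+\operatorname{tr}A'/(n-1)+y_l^TA'^\circ y_l .$$
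Let $Z$ be formed as in Lemma 2.6 from the $8k$ matrices $\operatorname{Re}A'^\circ(z)$ and $\sigma_1^{-1}\operatorname{Im}A'^\circ(z)$. We have shown that on $\mathcal E$, with high probability,
$$\Phi=\Phi'+g(Z(y_l)).$$
The function $g$ depends only on the other columns, and it is $O(\sigma_1)$ together with its first three derivatives. It vanishes identically unless $S_2'(E_a)\le5$ for all $a$. Let $\Omega$ be the intersection of this last event with $\mathcal E'$.

(c) *The comparison.* On $\Omega$ we have $\|G'\|_F\le Cp\Psi$ by (2.22). For each of the $8k$ matrices $B$, (2.10) gives
$$\|B\|_F/n\prec\Psi/\sigma_1,\qquad \frac1n\sum_jB_{ij}^2\prec\sigma_1^{-2}\Psi\,(1+|A'^\circ_{ii}|).$$
By Lemma 2.5 and (2.19), $E[1_\Omega\mathcal D(B)]\prec p^{1-s}$.

Let $g_\xi$ and $g_N$ be the conditional means of $g(Z(y_l))$ for the two laws of column $l$. Lemma 2.6 and (2.2) give
$$E\big[1_{\mathcal E'}|g_\xi-g_N|\big]\prec\sigma_1(np)^{1-s}=\sigma_1\Theta/p\le p^{-1-9c/100}. \tag{2.26}$$
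By (b) and (2.25),
$$a_l=E\big[1_{\mathcal E'}\{\Phi'(1-\Pi_l)+g_\xi\}\big]+o(1/p),\qquad a_{l-1}=E\big[1_{\mathcal E'}(\Phi'+g_N)\big]+o(1/p).$$
Here we used $|g|\le C\sigma_1$ and $\sigma_1\bar\pi_l=o(1/p)$. Combining these two formulas with (2.25) and (2.26) proves the first part of (2.24).

Since $b_0\to1$, iteration of (2.24) gives $a_p=a_0b_p+o(1)$. For $\Phi_0$, Lemma 2.7 shows that $E[(1-\Phi_0)1_{\mathcal E}]\to0$. For $\Phi_1$, it then shows that $P(\mathcal C\cap\mathcal E)$ equals $F^{(k)}(\tau_1,\dots,\tau_k)P(\mathcal E)+o(1)$ if $t=1$, and $P(\mathcal E)+o(1)$ if $t>1$. Finally, $\mathcal E=\mathcal A_n\cap\mathcal R$ and $P(\mathcal R)\to1$. □

**Proof of Corollary 1.1.** We return to the untruncated $\xi$. Define
$$\theta'_{jk}=(np)^{-1/2}\max_i|x_{ij}x_{ik}|\,1\{|x_{ij}|,|x_{ik}|\le\sqrt n\}.$$
For fixed $\theta>0$, conditioning on one factor gives
$$P\big(|\xi\xi'|>\theta\sqrt{np},\ |\xi|,|\xi'|\le\sqrt n\big)\sim\frac{b\,E[|\xi|^a;\ \theta\sqrt p<|\xi|\le\sqrt n]}{\theta^a(np)^{a/2}}\sim\frac{ab^2\log(n/p)}{2\theta^a(np)^{a/2}}, \tag{2.27}$$
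where $\xi'$ is an independent copy of $\xi$. In the same way, for fixed $\varepsilon,\varepsilon'>0$,
$$P\big(\xi_n\xi_n'>\varepsilon\sqrt{np},\ \xi_n>\varepsilon'\sqrt n\big)=O\big((np)^{-a/2}\big). \tag{2.28}$$
Thus $np^2q_n(1)\sim2\mu_n$, and (i) follows from Theorem 1.1.

Now let $\mu_n\to\mu\in(0,\infty)$. Then $\alpha=a$, so Theorem 1.2 applies. The expected number of triples $(i,j,k)$, $j\ne k$, with $\hat x_{ij}\hat x_{ik}>\varepsilon\sqrt{np}$ is bounded. By (2.28) and the law of large numbers, with probability tending to one each such triple has two properties. Both of its entries are at most $\varepsilon'\sqrt n$ in modulus, and the remaining sums of squares in its two columns lie within $\varepsilon'n$ of $n$. Hence (2.7), used on $\mathcal R$, gives $\max_{j<k}|\theta_{jk}-\theta'_{jk}|\to0$ in probability.

By (2.27), the mean of $\#\{j<k:\theta'_{jk}>\theta\}$ tends to $\mu\theta^{-a}$. Each indicator in this count is independent of the family of those that share no column with it. The two error terms in the Poisson approxim theorem of Arratia, Goldstein and Gordon (1989) are therefore $O(p^3E\pi^{*2})=o(1)$. Consequently
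$$P\big(\max\theta_{jk}\le\theta\big)\to\exp(-\mu\theta^{-a}).$$
Also, for fixed $t\ge1$, the probability that some $\theta_{jk}$ lies within $\delta$ of $t$ has upper limit $O(\delta)$.

Apply Theorem 1.2(i) with $\mathcal B=(t-\delta,t+\delta)$ and let $\delta\downarrow0$. This gives the second limit in the corollary. It also shows that $P(T_1\le\tau,\ \max\theta_{jk}>t)\to0$ for every $t>1$. Theorem 1.2(ii) with $\mathcal B=(1-\delta,\infty)$ gives
$$P\big(T_1\le\tau,\ \max\theta_{jk}\le1-\delta\big)\to F_1(\tau)\exp\big(-\mu(1-\delta)^{-a}\big).$$
Letting $\delta\downarrow0$ and $t\downarrow1$ proves the first limit. □

To verify Remark 1, take $\phi=-\sqrt{p/(n-1)}$, so that $H$ changes sign and the upper Marčenko–Pastur edge is still $2+\phi$. All the identities above remain valid, and the estimates involve only $|\phi|$. In Lemma 2.7 one uses the Wishart results for the lower edge. In the proof of Theorem 1.1 one uses $\lambda_p\le1-\max|\rho_{jk}|$.
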